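# Least-Squares Policy Iteration without Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study control with a linear space $\mathcal F$ that contains the action-value functions of its own greedy policies. In this case the evaluation step of least-squares policy iteration (LSPI) has no approximation error. The analysis of LSPI by Lazaric, Ghavamzadeh and Munos (2012) also requires concentrability, and requires every greedy policy to mix and to cover a common distribution. It leaves open whether such conditions can be removed. We remove them by means of a rigidity theorem: for every greedy policy $\pi$ there is an *optimal* greedy policy $\pi'$ with $(I-\gamma P^{\pi})\mathcal F=(I-\gamma P^{\pi'})\mathcal F$. Consequently, a trajectory on which least-squares temporal-difference learning is well posed for one greedy policy suffices to find a policy that is near-optimal in supremum norm. We prove this for $\beta$-mixing trajectories and, if that one policy has an action margin, for arbitrary trajectories and with approximation error. When optimal actions are unique, all Bellman residuals lie in a single space of dimension $\dim\mathcal F$. We then obtain a performance bound for LSPI with sample reuse, and an exploring algorithm that needs no coverage, mixing or resets.

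**Keywords:** reinforcement learning, least-squares policy iteration, off-policy learning, concentrability, Bellman rank, finite-sample analysis

## 1. Introduction

LSPI (Lagoudakis and Parr, 2003) alternates between evaluating a policy by least-squares temporal-difference learning (LSTD) and acting greedily on the result. It only evaluates policies that are greedy w.r.t. its linear space $\mathcal F$. The natural requirement on $\mathcal F$ is therefore that it represent the values of these policies. We call such a space *closed under policy iteration*.

Lazaric et al. (2012) bounded the loss of LSPI in terms of the distance from this ideal. Their algorithm draws a new on-policy trajectory at each iteration. Their bound assumes that all greedy policies mix at a common rate, that their stationary distributions all dominate one measure, and that this measure satisfies a concentrability condition over all sequences of policies. They ask whether the assumptions on the greedy policies can be removed, and suggest off-policy evaluation as a possible route. The obstacle is that LSTD can be singular for any policy other than the one that produced the data.

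Later work confirmed this obstacle. Off-policy learning from individual transitions can be intractable even if *every* policy has a linear value, under either well-conditioned features (Amortila et al., 2020; R. Wang et al., 2021; Zanette, 2021) or concentrability (Foster et al., 2022). Bounds for off-policy LSTD accordingly assume that the system of the target policy is invertible (Perdomo et al., 2023). Positive results for control assume more than closure. Some require Bellman completeness, at least approximately (Antos et al., 2008; Zanette et al., 2020), or a generative model (Lattimore et al., 2020). Others require linear values for all policies in an episodic problem, either online (Weisz et al., 2023; Mhammedi, 2024) or offline with concentrability (Tkachuk et al., 2024; Zheng, 2026). In the other direction, linearity of the optimal value alone does not suffice for online learning, even with a constant action gap (Y. Wang et al., 2021). Karimi and Tan (2025) prove computational hardness when the realizable policies are greedy w.r.t. a second feature map.

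We show that closure has a rigid structure, which overcomes the obstacle. The main results are the following. **1)** Every greedy policy shares the range of its evaluation operator with an optimal greedy policy. If optimal actions are unique, there is only one such range, and it contains all Bellman residuals (Theorem 1). **2)** Control is possible from data that suffice to evaluate a single greedy policy. No condition is placed on the state distribution of any other policy (Theorems 4 and 6). **3)** With unique optimal actions, the original LSPI algorithm, which reuses one trajectory, is near-optimal in supremum norm (Theorem 7). **4)** In the same case, an algorithm that chooses its own actions needs no distributional assumption at all (Theorem 8).

Unlike Lazaric et al. (2012), we measure the approximation error in supremum norm. The example in their Section 6.2 shows that an on-policy norm does not control LSPI once coverage is dropped. We also use action values, so that no model is needed.

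Section 2 fixes the notation and Section 3 proves the rigidity theorem. Section 4 treats arbitrary trajectories, Section 5 treats mixing trajectories and LSPI, and Section 6 treats exploration. Section 7 lists what remains open.

## 2. Preliminaries

We consider a Markov decision process (MDP) with a measurable state space $\mathcal X$, a finite ordered action set $\mathcal A$, a transition kernel $P$, a reward function with $|r|\le R_{\max}$, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. We write $z=(x,a)$, and $\|\cdot\|$ denotes the supremum norm. All functions are bounded and measurable.

For a policy $\pi$, let $(P^\pi f)(z)$ be the expectation of $f(x',a')$ under $x'\sim P(\cdot|z)$ and $a'\sim\pi(x')$. Its action-value function is $Q^\pi=(I-\gamma P^\pi)^{-1}r$. The optimal value functions are $Q^*$ and $V^*$. The space $\mathcal F$ is spanned by linearly independent features $\phi=(\varphi_1,\dots,\varphi_d)^\top$ with $\|\phi(z)\|_2\le L$.

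An *action restriction* $B$ assigns a nonempty set $B(x)\subseteq\mathcal A$ to each state. We define
$$B[f](x)=\arg\max_{a\in B(x)}f(x,a),\qquad (N_Bf)(z)=f(z)-\gamma\int P(dy|z)\max_{a\in B(y)}f(y,a).$$
The map $N_B$ is positively homogeneous. By the contraction principle it is a bijection of the space of bounded measurable functions, and
$$(1-\gamma)\|f-g\|\le\|N_Bf-N_Bg\|\le2\|f-g\|.\tag{1}$$
The same inequalities hold for $I-\gamma P^\pi$. We write $N=N_{\mathcal A}$. The *Bellman residual* of $f$ is $Df=Nf-r$, so that $DQ^*=0$.

Given a list $f_1,\dots,f_m$ that spans $\mathcal F$, consider the policy that takes the first action of $\mathcal A[f_1]\cdots[f_m](x)$. We call it *greedy* (w.r.t. $f_1$), and we denote the set of all such policies by $\mathcal G$. Thus ties are broken by further elements of $\mathcal F$ until the remaining actions have identical features. The approximation error is
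$$E_0=\sup_{\pi\in\mathcal G}\ \min_{f\in\mathcal F}\|f-Q^\pi\|.$$
This convention on ties costs nothing. The policy above is the pointwise limit, as $\epsilon\downarrow0$, of the policies that take the first maximizer of $f_1+\epsilon f_2+\dots+\epsilon^{m-1}f_m$. Their values converge pointwise as well. Hence $E_0$ is at most the error defined with the usual first-maximizer rule.

Given a trajectory with pairs $Z_t=(X_t,A_t)$ and a vector $y\in\mathbb R^n$, let
$$[y]_n=\max_{f\in\mathcal F,\ \|f\|\le1}\ \frac1n\sum_{t=1}^nf(Z_t)y_t .$$
This is a seminorm. We identify a function $h$ with the vector $(h(Z_t))_t$, so that $[h]_n\le\|h\|$. Define
$$(\widehat Df)_t=f(Z_t)-r(Z_t)-\gamma\max_af(X_{t+1},a),\qquad(\widehat A_\pi f)_t=f(Z_t)-\gamma f\big(X_{t+1},\pi(X_{t+1})\big).$$
The LSTD solution for $\pi$ is the function $q_\pi\in\mathcal F$ with $[\widehat A_\pi q_\pi-r]_n=0$. It exists and is unique exactly when
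$$\hat s(\pi)=\min_{u\in\mathcal F,\ \|u\|=1}[\widehat A_\pi u]_n$$
is positive. Note that $\hat s(\pi)\le2$. Finally, $\delta\in(0,1)$ is a failure probability and $\Lambda=\log(6n/\delta)$.

## 3. Spaces Closed under Policy Iteration

This section contains the structural result on which the others rest. We state it, comment on it, and then prove it through two lemmas.

**Assumption 1 (Closure)** *$Q^\pi\in\mathcal F$ for every $\pi\in\mathcal G$, that is, $E_0=0$.*

Some of our results also use the following condition. It places no lower bound on the action gaps.

**Assumption 2 (No optimal ties)** *For every $z$ and $P(\cdot|z)$-almost every $x$, all optimal actions at $x$ have the same feature vector.*

We write $\mathcal K_B=N_B(\mathcal F)$ and $\mathcal K=N(\mathcal F)$.

**Theorem 1 (Rigidity)** *Under Assumption 1, $Q^*\in\mathcal F$ and the following hold.*

1. *$\mathcal K+tr=\mathcal K$ for every $t\in\mathbb R$, and $\mathcal K=\mathcal K_{\mathcal A[Q^*]}$.*
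2. *For every $\pi\in\mathcal G$ there is an optimal policy $\pi'\in\mathcal G$ such that $(I-\gamma P^{\pi'})\mathcal F=(I-\gamma P^{\pi})\mathcal F$.*
3. *If Assumption 2 also holds, then $\mathcal K$ is a linear space of dimension $d$. It equals $(I-\gamma P^\pi)\mathcal F$ for every $\pi\in\mathcal G$, and it contains $Df$ for every $f\in\mathcal F$.*

**Remark 1** Assumption 1 says only that the spaces $(I-\gamma P^\pi)\mathcal F$ have the single vector $r$ in common. Part 3 says that they then coincide. This matters because the conditioning of LSTD depends, up to a factor of order $H$, only on how well the data detect the elements of that space.

**Remark 2** By part 3, the Bellman residuals have the form $Df(z)=\psi(z)^\top\xi(f)$ with $\psi,\xi\in\mathbb R^d$. So the problem has Bellman rank at most $d$, in the state-action version of the notion of Jiang et al. (2017). Bellman completeness is the special case $\mathcal K=\mathcal F$.

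**Remark 3** Closure is more general than both Bellman completeness and linearity of all values. Take a Bellman complete problem, and append to the state an arbitrary uncontrolled Markov chain with its own additive reward. Add the value function of that chain as one more feature. Greedy policies ignore the new coordinate, so the enlarged space is closed and no ties are created. In general this space is not Bellman complete, and it does not contain the values of policies that depend on the new coordinate.

**Remark 4** The proof uses two classical ideas. Policy iteration is Newton's method (Puterman and Brumelle, 1979), and the continuous Newton method rescales the residual without changing its direction (Smale, 1976). We combine them with repeated directional differentiation in the manner of Nesterov (2005). The closest earlier argument is that of Golowich and Moitra (2024), who differentiate the Bellman completeness condition.

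For a set $K$ of functions and $h\in K$, let $\mathrm{Tan}(K,h)$ be the set of pointwise limits of uniformly bounded sequences $(h_k-h)/\epsilon_k$ with $h_k\in K$ and $\epsilon_k\downarrow0$. If $K$ is a finite-dimensional linear space, then $\mathrm{Tan}(K,h)=K$.

**Lemma 2** *For every restriction $B$ and all $f,u\in\mathcal F$, the quotient $(N_B(f+\epsilon u)-N_Bf)/\epsilon$ converges pointwise to $N_{B[f]}u$ as $\epsilon\downarrow0$. Moreover, $\mathrm{Tan}(\mathcal K_B,N_Bf)=\mathcal K_{B[f]}$.*

**Proof** Let $u_k\to u$ in $\mathcal F$ and $\epsilon_k\downarrow0$. Since $\mathcal A$ is finite, at every state
$$\frac{\max_B(f+\epsilon_ku_k)-\max_Bf}{\epsilon_k}\longrightarrow\max_{B[f]}u .$$
The quotient is bounded by $\|u_k\|$. Dominated convergence gives $(N_B(f+\epsilon_ku_k)-N_Bf)/\epsilon_k\to N_{B[f]}u$ pointwise. This proves the first claim and the inclusion $\supseteq$.

Conversely, any $h_k\in\mathcal K_B$ can be written as $N_B(f+\epsilon_ku_k)$ with $u_k\in\mathcal F$. If the quotients are uniformly bounded, then so is $(u_k)$, by Equation 1. Along a subsequence $u_k$ converges to some $u\in\mathcal F$, and the limit of the quotients is $N_{B[f]}u$. ■

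The next lemma does not require $E_0=0$.

**Lemma 3 (Translation)** *Let $E=4H^2E_0$. For every $f\in\mathcal F$ and $t\in\mathbb R$ there is $g\in\mathcal F$ with $\|Ng-Nf-tr\|\le|t|E$.*

**Proof** Replacing $r$ by $-r$ changes none of $N$, $\mathcal G$ and $E_0$, so we may assume $t>0$. Let $M=V_{\max}+E_0$.

**Step 1:** We show that for every $g\in\mathcal F$ there is $u\in\mathcal F$ with
$$\|u\|\le M,\qquad\|N_{\mathcal A[g]}u-r\|\le E.\tag{2}$$
Let $q$ solve $N_{\mathcal A[g]}q=r$. This is the optimal action-value function when future actions are restricted to $\mathcal A[g]$. Start from any policy $\pi_0$ that is greedy w.r.t. $g$. Let $u_k\in\mathcal F$ be a best approximation of $Q^{\pi_k}$, and let $\pi_{k+1}\in\mathcal G$ be given by the list $g,u_k,\varphi_1,\dots,\varphi_d$.

This is approximate policy iteration in the restricted MDP, with error $E_0$. Proposition 9 in the appendix gives $\limsup_k\|Q^{\pi_k}-q\|\le2\gamma H^2E_0$. Any limit point $u$ of $(u_k)$ therefore satisfies $\|u\|\le M$ and
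$$\|u-q\|\le(1+2\gamma H^2)E_0\le2H^2E_0.$$
Equation 1 now gives Equation 2.

**Step 2:** Fix $\epsilon>0$ and a finite set $S$ of state-action pairs. Consider all $(g,\tau)\in\mathcal F\times[0,t]$ such that
$$\|g-f\|\le M\tau,\qquad|Ng-Nf-\tau r|\le(E+\epsilon)\tau\ \text{ on }S.\tag{3}$$
They form a compact set containing $(f,0)$. Take an element with maximal $\tau$, and take $u$ from Step 1 for this $g$. By Lemma 2,
$$N(g+\eta u)=Ng+\eta N_{\mathcal A[g]}u+o(\eta)\quad\text{on }S.$$
So $(g+\eta u,\tau+\eta)$ satisfies Equation 3 for small $\eta>0$. Maximality forces $\tau=t$.

**Step 3:** For each $(S,\epsilon)$, the functions $g$ satisfying Equation 3 with $\tau=t$ form a nonempty compact set. These sets shrink as $S$ grows and $\epsilon$ decreases, so they have the finite intersection property. Any function in their intersection proves the lemma. ■

**Proof [Theorem 1]** Here $E=0$, so Lemma 3 gives $\mathcal K+tr=\mathcal K$ for all $t$. In particular $r\in\mathcal K$, which means that $Q^*\in\mathcal F$. Applying Lemma 2 at $Q^*$ and at $0$, and translation invariance in between, we get
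$$\mathcal K_{\mathcal A[Q^*]}=\mathrm{Tan}(\mathcal K,r)=\mathrm{Tan}(\mathcal K,0)=\mathcal K_{\mathcal A[0]}=\mathcal K.$$
This proves part 1.

For part 2, suppose that $\mathcal K_B=\mathcal K_{B'}$ and $f\in\mathcal F$. There is $g\in\mathcal F$ with $N_{B'}g=N_Bf$, and Lemma 2 then gives $\mathcal K_{B[f]}=\mathcal K_{B'[g]}$. Let $\pi$ be given by the list $f_1,\dots,f_m$. Starting from part 1 and repeating this step, we find $g_1,\dots,g_m\in\mathcal F$ with
$$\mathcal K_{\mathcal A[Q^*][g_1]\cdots[g_m]}=\mathcal K_{\mathcal A[f_1]\cdots[f_m]}=(I-\gamma P^\pi)\mathcal F .$$
The last equality holds because the remaining actions have identical features. This set is a linear space, so by Lemma 2 further refinement of the restriction does not change it. Let $\pi'$ be given by the list $Q^*,g_1,\dots,g_m,\varphi_1,\dots,\varphi_d$. It is optimal and has the required range.

Under Assumption 2, $N_{\mathcal A[Q^*]}$ is linear on $\mathcal F$. It is also injective, so by part 1 the set $\mathcal K$ is a linear space of dimension $d$. Refinement does not change it, and hence it equals $(I-\gamma P^\pi)\mathcal F$ for all $\pi\in\mathcal G$. It contains $Nf$ and $r$, and thus $Df$. ■

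## 4. Markov Design Bound

Here the data are one trajectory whose actions may depend on the past in any way. As in the Markov design setting of Lazaric et al. (2012), we assume neither stationarity nor mixing. We also allow $E_0>0$ and arbitrary ties. We only need one reference policy that is greedy with a margin.

**Assumption 3 (Reference policy)** *We are given a policy $\bar\pi$ and $\Delta\in(0,1]$ such that some $\bar f\in\mathcal F$ with $\|\bar f\|\le1$ satisfies $\bar f(x,\bar\pi(x))\ge\bar f(x,a)+\Delta$ for all $x$ and all $a\ne\bar\pi(x)$.*

This is a condition on the features alone. The architecture of Lagoudakis and Parr (2003) uses one copy of a state basis for each action. If that basis includes the constant function, the assumption holds with $\Delta=1$ for any policy that always takes the same action.

Algorithm 1 minimizes the empirical residual among the functions at which this residual is sensitive to perturbation in every direction. If $E_0$ is unknown, any upper bound may replace it in the algorithm and in the theorem.

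> **Algorithm 1** Selection of an isolated solution.
>
> **Input:** $\mathcal F$, $\bar\pi$, a trajectory of length $n$.
>
> 1. Set $\varepsilon_n=5\sqrt{d\Lambda/n}$, $\ \zeta=3V_{\max}\varepsilon_n+4H^2E_0$ and $\lambda=32H\zeta/\hat s(\bar\pi)$.
> 2. Call $g\in\mathcal F$ *isolated* if $\|g\|\le2V_{\max}$ and $[\widehat D(g+u)-\widehat Dg]_n\ge5\zeta$ for all $u\in\mathcal F$ with $\lambda\le\|u\|\le2\lambda$.
> 3. Let $\hat g$ minimize $[\widehat Dg]_n$ over the isolated functions. If there are none, or if $\hat s(\bar\pi)=0$, let $\hat g=0$.
>
> **Return** a policy $\hat\pi$ that is greedy w.r.t. $\hat g$.

**Theorem 4** *Under Assumption 3, with probability at least $1-\delta$,*
$$\|Q^*-Q^{\hat\pi}\|\le\frac{2^{16}H^4}{\Delta\,\hat s(\bar\pi)^2}\left(4H^2E_0+15V_{\max}\sqrt{\frac{d\Lambda}n}\right).\tag{4}$$
*Suppose in addition that $A_t=\bar\pi(X_t)$ with conditional probability at least $\gamma$ at every step. Let $\nu_n$ be the smallest eigenvalue of $\frac1n\sum_t\phi(Z_t)\phi(Z_t)^\top$. Then on the same event*
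$$\hat s(\bar\pi)\ge\frac{(1-\gamma)\nu_n}{2L^2}-\varepsilon_n.\tag{5}$$

**Remark 1** The bound consists of an approximation term and an estimation term, both amplified through the sample Gram matrix. Theorem 1 of Lazaric et al. (2012) uses that matrix to bound the error in evaluating one policy at the visited states. Here it bounds the distance to the *optimal* value at *every* state-action pair, including those that the behavior policy cannot reach.

**Remark 2** The coverage quantity $\hat s(\bar\pi)$ is determined by the data and the features. It cannot be replaced by $\nu_n$ for arbitrary collections of transitions, in view of the lower bounds cited in Section 1.

**Proof [Theorem 4]** We work on the event of Lemma 10 in the appendix. Write $\hat s=\hat s(\bar\pi)$, $E=4H^2E_0$ and $\tau=10H\lambda/\Delta$. Since $\hat s\le2$, we have $\tau\ge10\lambda\ge160H\zeta$.

We may assume that the right side of Equation 4 is below $2V_{\max}$. Then
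$$H\tau=\frac{320H^3\zeta}{\Delta\hat s}\le\frac{V_{\max}}{50},$$
which implies $2\lambda\le V_{\max}$ and $\varepsilon_n\le\hat s/2$. Lemma 10 and Equation 1 therefore give
$$[h]_n\ge\tfrac14\hat s\,\|h\|\qquad\text{for all }h\in(I-\gamma P^{\bar\pi})\mathcal F.\tag{6}$$
Below, $\widehat D$ is applied only to functions of norm at most $3V_{\max}$. Each replacement of $\widehat D$ by $D$ thus costs at most $3V_{\max}\varepsilon_n$ in $[\cdot]_n$.

**Step 1: An isolated function with small residual exists.** Let $f=\tau\bar f$. Lemma 3 with $t=1$ gives $g\in\mathcal F$ with $\|Dg-Nf\|\le E$. Hence $\|Dg\|\le2\tau+E$, and Equation 1 gives $\|g-Q^*\|\le V_{\max}$. It follows that $\|g\|\le2V_{\max}$ and $[\widehat Dg]_n\le2\tau+\zeta$.

Let $g'\in\mathcal F$ satisfy $\lambda\le\|g'-g\|\le2\lambda$. Lemma 3 with $t=-1$ gives $f'\in\mathcal F$ with $\|Nf'-Dg'\|\le E$. Put $h=Nf'-Nf$, so that $\|h-(Dg'-Dg)\|\le2E$. By Equation 1,
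$$\|h\|\ge\lambda/H-2E,\qquad\|f'-f\|\le H(4\lambda+2E)\le\tau\Delta/2 .$$
By the second inequality, $\bar\pi$ maximizes both $f$ and $f'$ at every state. Thus $h=(I-\gamma P^{\bar\pi})(f'-f)$, and Equation 6 gives $[h]_n\ge8\zeta-E\ge7\zeta$. Therefore
$$[\widehat Dg'-\widehat Dg]_n\ge[h]_n-2E-6V_{\max}\varepsilon_n\ge5\zeta .$$
So $g$ is isolated. By the choice of $\hat g$, we get $[D\hat g]_n\le2\tau+2\zeta\le3\tau$.

**Step 2: The residual of $\hat g$ is small everywhere.** We claim that $\|D\hat g\|\le3\lambda\tau/\zeta$. If $\|\hat g-Q^*\|\le3\lambda/2$, this follows from Equation 1.

Otherwise, for $\eta\in[0,1]$ let $h_\eta$ be the bounded function with $Dh_\eta=(1-\eta)D\hat g$. By Equation 1 this is a continuous curve from $\hat g$ to $Q^*$. Choose $\eta$ with $\|h_\eta-\hat g\|=3\lambda/2$. Lemma 3, applied to $(1-\eta)\hat g$ with $t=\eta$, gives $g_\eta\in\mathcal F$ with $\|Dg_\eta-Dh_\eta\|\le E$. Then $\|g_\eta-h_\eta\|\le HE\le\lambda/2$, so $\lambda\le\|g_\eta-\hat g\|\le2\lambda$. Since $\hat g$ is isolated,
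$$5\zeta\le[\widehat Dg_\eta-\widehat D\hat g]_n\le2\zeta+\eta[D\hat g]_n\le2\zeta+3\eta\tau .$$
Hence $\eta\ge\zeta/\tau$. On the other hand, $\eta\|D\hat g\|=\|Dh_\eta-D\hat g\|\le3\lambda$. This proves the claim.

**Step 3: Conclusion.** We have $D\hat g=(I-\gamma P^{\hat\pi})(\hat g-Q^{\hat\pi})=N\hat g-NQ^*$. So both $Q^{\hat\pi}$ and $Q^*$ are within $H\|D\hat g\|$ of $\hat g$. Their distance is at most
$$\frac{6H\lambda\tau}\zeta=\frac{61440H^4\zeta}{\Delta\hat s^2},$$
which proves Equation 4.

For Equation 5, let $u\in\mathcal F$ have norm one, and set $u'_t=u(X_{t+1},\bar\pi(X_{t+1}))$. The condition on the actions and the last part of Lemma 10 give
$$\frac\gamma n\sum_t(u_t')^2\le\frac1n\sum_tu(Z_t)^2+\varepsilon_n+\frac1n .$$
Using $u$ as the test function and $ab\le(a^2+b^2)/2$, we obtain
$$[\widehat A_{\bar\pi}u]_n\ge\frac1{2n}\sum_t\big(u(Z_t)^2-\gamma^2(u'_t)^2\big)\ge\frac{1-\gamma}{2n}\sum_tu(Z_t)^2-\varepsilon_n .$$
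The coefficient vector of $u$ has Euclidean norm at least $1/L$, so $\frac1n\sum_tu(Z_t)^2\ge\nu_n/L^2$. ■

## 5. Bounds for Stationary β-mixing Trajectories

With exact closure and a mixing trajectory, the margin is no longer needed and the bounds improve. The following assumption concerns the behavior policy only.

**Assumption 4 (One mixing trajectory)** *The transitions $(X_t,A_t,X_{t+1})$ are generated by a policy $\pi_b$ and form a stationary process whose $\beta$-mixing coefficients satisfy $\beta_i\le\bar\beta\exp(-bi^\kappa)$. The Gram matrix of $\phi$ under the law $\rho$ of $Z_t$ has smallest eigenvalue $\omega>0$. Moreover, $\pi_b(a|x)\ge\gamma\,\bar\pi(a|x)$ for a reference policy $\bar\pi$.*

The last condition allows any exploration with probability $1-\gamma$ per step. Let $k$ be the smallest positive integer with $n\bar\beta\exp(-bk^\kappa)\le\delta/2$, so that $k$ is polylogarithmic in $n$. For simplicity we take $n$ to be a multiple of $k$. With $c$ the universal constant of Lemma 11, let
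$$\varepsilon'_n=c\sqrt{\frac{k\big(d\log(2n|\mathcal A|)+\log(2/\delta)\big)}n},\qquad e_n=\frac{20H^2L^2V_{\max}}{\omega}\,\varepsilon_n' .$$
Define $[h]_\rho$ as $[h]_n$, with $\rho$ in place of the empirical measure, and let
$$s(\pi)=\min_{u\in\mathcal F,\ \|u\|=1}[(I-\gamma P^\pi)u]_\rho .$$

**Lemma 5** *Under Assumptions 1 and 4, the following hold.*

1. *$s(\bar\pi)\ge\omega/(2HL^2)$.*
2. *If $(I-\gamma P^\pi)\mathcal F=(I-\gamma P^{\bar\pi})\mathcal F$, then $s(\pi)\ge s(\bar\pi)/(2H)$.*
3. *With probability at least $1-\delta$, every $\pi\in\mathcal G$ satisfies $|\hat s(\pi)-s(\pi)|\le\varepsilon'_n$, and every $\pi\in\mathcal G$ with $\hat s(\pi)\ge s(\bar\pi)/(5H)$ satisfies $\|q_\pi-Q^\pi\|\le e_n$.*

**Proof** Jensen's inequality and stationarity give $\gamma\|P^{\bar\pi}u\|_\rho^2\le\|u\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2(\rho)$ norm. Hence, for $\|u\|=1$,
$$\langle u,(I-\gamma P^{\bar\pi})u\rangle_\rho\ge\tfrac12\|u\|_\rho^2-\tfrac12\gamma^2\|P^{\bar\pi}u\|_\rho^2\ge\frac{(1-\gamma)\omega}{2L^2}.$$

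For part 2, let $\|u\|=1$ and write $(I-\gamma P^\pi)u=(I-\gamma P^{\bar\pi})v$ with $v\in\mathcal F$. Equation 1 gives $\|v\|\ge1/(2H)$, and the claim follows.

For part 3, we work on the event of Lemma 11, which gives the first claim directly. Since $Q^\pi\in\mathcal F$ and $(I-\gamma P^\pi)Q^\pi=r$, it also gives
$$\hat s(\pi)\|q_\pi-Q^\pi\|\le[\widehat A_\pi Q^\pi-r]_n\le2V_{\max}\varepsilon_n'.$$
Part 1 completes the proof. ■

### 5.1 Selecting among LSTD Solutions

Let $\bar\pi\in\mathcal G$. We keep only the policies whose LSTD systems are well conditioned,
$$\widehat{\mathcal G}=\{\pi\in\mathcal G:\ \hat s(\pi)\ge\hat s(\bar\pi)/(4H)\},$$
and return
$$\hat\pi\in\arg\min_{\pi\in\widehat{\mathcal G}}\ \max_{\tilde\pi\in\widehat{\mathcal G}}\ \sup_z\big(q_{\tilde\pi}(z)-q_\pi(z)\big).\tag{7}$$
Only finitely many distinct LSTD systems occur on a given sample, so the extrema are attained. If $\hat s(\bar\pi)=0$, we return any policy.

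**Theorem 6** *Let Assumptions 1 and 4 hold with $\bar\pi\in\mathcal G$. With probability at least $1-\delta$, the policy in Equation 7 satisfies*
$$\|Q^*-Q^{\hat\pi}\|\le\frac{80L^2V_{\max}}{(1-\gamma)^2\,\omega}\,\varepsilon'_n=\widetilde O\left(\frac{L^2V_{\max}}{(1-\gamma)^2\,\omega}\sqrt{\frac dn}\right).$$

**Remark 1** For $\pi_b=\bar\pi$, Assumption 4 is the action-value form of the hypotheses under which Lazaric et al. (2012, Theorem 5) evaluate one policy. Under closure, these hypotheses suffice for control. The lower-bounding distribution, the concentrability coefficient and the common mixing rate of their Theorem 8 all disappear. Ties are unrestricted.

**Remark 2** Tkachuk et al. (2024) and Zheng (2026) allow a general behavior policy, but need linear values and concentrability for all policies. Theorem 6 restricts the behavior policy instead. It needs linear values only for greedy policies, and it holds even when the distribution of every optimal policy is singular w.r.t. $\rho$.

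**Proof** Write $\bar s=s(\bar\pi)$. If $\varepsilon'_n>\bar s/(8H)$, then the bound exceeds $2V_{\max}$ by Lemma 5, and there is nothing to prove. Otherwise, on the event of Lemma 5, the threshold $\hat s(\bar\pi)/(4H)$ lies between $7\bar s/(32H)$ and $9\bar s/(32H)$. Hence $\|q_\pi-Q^\pi\|\le e_n$ for all $\pi\in\widehat{\mathcal G}$.

By Theorem 1, some optimal $\pi'\in\mathcal G$ has the same range as $\bar\pi$. Lemma 5 gives $\hat s(\pi')\ge3\bar s/(8H)$, so $\pi'\in\widehat{\mathcal G}$. Since $Q^{\tilde\pi}\le Q^*$ for all $\tilde\pi$, the objective in Equation 7 is at most $2e_n$ at $\pi'$, and therefore also at $\hat\pi$. Thus $q_{\pi'}-q_{\hat\pi}\le2e_n$ everywhere, and $0\le Q^*-Q^{\hat\pi}\le4e_n$. ■

### 5.2 LSPI with Sample Reuse

Without optimal ties, no selection is needed. Consider LSPI in its original form: $\pi_0\in\mathcal G$ is arbitrary, $\pi_{j+1}$ is greedy w.r.t. $q_{\pi_j}$, and all iterations use the same trajectory.

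**Theorem 7** *Let Assumptions 1, 2 and 4 hold, where $\bar\pi$ is a finite mixture of greedy policies with state-independent weights. With probability at least $1-\delta$, for every $K$,*
$$\|Q^*-Q^{\pi_K}\|\le2\gamma^KV_{\max}+\frac{40L^2V_{\max}}{(1-\gamma)^4\,\omega}\,\varepsilon'_n .$$
*If a system is singular, the algorithm may proceed arbitrarily.*

**Remark 1** In the architecture described after Assumption 3, the uniformly random policy is a mixture of greedy policies. The theorem then covers a common way of running LSPI: collect one trajectory with random actions and iterate on it. Each iteration solves one $d\times d$ system.

**Proof** The space $\mathcal K$ of Theorem 1 is linear, so $(I-\gamma P^{\bar\pi})\mathcal F\subseteq\mathcal K$. Equality follows by comparing dimensions. As before, we may assume $\varepsilon'_n\le s(\bar\pi)/(8H)$. Lemma 5 then gives $\hat s(\pi)\ge3s(\bar\pi)/(8H)$ and $\|q_\pi-Q^\pi\|\le e_n$ for all $\pi\in\mathcal G$ at once. Iterating Proposition 9 bounds the loss by $2\gamma^KV_{\max}+2H^2e_n$. ■

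### 5.3 A Negative Result with Ties

When optimal actions tie, solving the empirical Bellman equation is not enough. Take three states $x_1,x_2,y$ and two actions $a,b$. Both actions lead from $x_1$ to $x_2$ with reward 1, and from $x_2$ to $x_1$ with reward 0. Both lead from $y$ to $x_1$, with reward 1 for $a$ and reward 0 for $b$. All policies have the same action-value function $q$.

Let $u(\cdot,a)=\gamma$ and $u(\cdot,b)=1$, and let $\mathcal F=\mathrm{span}\{q,u\}$. This space is closed. The policy that always takes $a$ satisfies Assumption 3 with $\bar f=-u$. Its trajectory from $x_1$ has a nonsingular Gram matrix, because $q(x_1,a)\ne q(x_2,a)$.

Nevertheless, $\widehat D(q+tu)=0$ on this trajectory for every $t\ge0$. For $t>H$, the corresponding greedy policy takes the suboptimal action at $y$, and its LSTD system is singular. So part 3 of Theorem 1 fails without Assumption 2. The tests in Algorithm 1 and Equation 7 serve to exclude solutions of this kind.

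## 6. Learning without Coverage

So far we have required the data to excite all features. We now drop this requirement by letting the learner choose its actions along one trajectory, with no resets.

By Auerbach's lemma, we may choose the basis of $\mathcal F$ so that $\|\varphi_i\|=1$ and $|\alpha_i|\le\|\phi^\top\alpha\|$ for all $\alpha$ and $i$. Fix any $\bar\pi\in\mathcal G$, and define
$$e_f=(I-\gamma P^{\bar\pi})^{-1}Df .$$
Part 3 of Theorem 1 says that $e_f\in\mathcal F$. So $e_f$ can be estimated by linear regression from rollouts of $\bar\pi$, simultaneously for all $f$. We combine this fact with the known-state device of Kearns and Singh (2002) and with optimism at the initial state (Jiang et al., 2017; Zanette et al., 2020). For $n\ge2$, set
$$M=2HV_{\max},\qquad w=5M\sqrt{d\Lambda},\qquad\eta=\Lambda^{1/2}d^{1/6}n^{-1/3},\qquad\ell=\lceil H\log n\rceil .$$

> **Algorithm 2** Optimism with reference rollouts.
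>
> Maintain a list of probes $(z_i,Y_i)$, initially empty. Let $\Sigma=I+\sum_i\phi(z_i)\phi(z_i)^\top$ and $\hat\xi_f=\Sigma^{-1}\sum_i\phi(z_i)Y_i(f)$. Call a state $x$ *known* if $\|\phi(x,a)\|_{\Sigma^{-1}}\le\eta$ for all $a$. At the current state $X_t$, do one of the following, and repeat.
>
> - **Probe**, if $X_t$ is not known. Take an action that violates the inequality, and then follow $\bar\pi$ for $\ell-1$ steps. Record $z_i=Z_t$ and the map $Y_i(f)=\sum_{j<\ell}\gamma^j(\widehat Df)_{t+j}$.
> - **Episode**, if $X_t$ is known. Choose $f\in\mathcal F$ to maximize $\max_af(X_t,a)$ subject to $\|f\|\le V_{\max}$ and $\|\hat\xi_f\|_\Sigma\le w$ (take $f=0$ if this is infeasible). Act greedily w.r.t. $f$. After each step, stop with probability $1-\gamma$, and stop in any case if the new state is not known.

**Theorem 8** *Under Assumptions 1 and 2, for any initial state, Algorithm 2 satisfies with probability at least $1-\delta$*
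$$\frac1n\sum_{t=1}^n\big(V^*(X_t)-Q^*(X_t,A_t)\big)\le\frac{70V_{\max}}{1-\gamma}\left(\frac{d^2}n\right)^{1/3}\log\frac{6n}\delta .$$

**Remark 1** The bound involves no eigenvalue, mixing time, concentrability coefficient or action gap. It does not depend on the number of states or actions, and no policy needs to have a stationary distribution.

**Remark 2** Y. Wang et al. (2021) show that a linear $Q^*$ and a constant gap can require exponentially many episodes. Theorem 8 shows that linear values for the other greedy policies remove this barrier. Weisz et al. (2023) and Mhammedi (2024) allow ties, but assume linear values for all policies, a layered state space and resets.

**Proof** The claim is trivial if $\eta>1$, so assume $\eta\le1$.

**Step 1: Confidence sets.** Let $\|f\|\le V_{\max}$ and write $e_f=\phi^\top\xi_f$. Both $e_f$ and $Y_i(f)$ are bounded by $M$ and are $2H$-Lipschitz in $f$. Also $\|\xi_f\|_2\le M\sqrt d$. Given the past at the start of probe $i$, the mean of $Y_i(f)$ is within $\gamma^\ell M\le M/n$ of $e_f(z_i)$.

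Take a $(V_{\max}/n)$-net of these functions, of size at most $(3n)^d$. Apply Proposition 12 to the centered variables $Y_i(f)$ for each $f$ in the net, using $\det\Sigma\le(1+n)^d$. Truncation and discretization change each regression target by at most $3M/n$, which contributes at most $3M$ in total. So with probability at least $1-\delta/2$, at all times up to $n$ and for all such $f$,
$$\|\hat\xi_f-\xi_f\|_\Sigma\le M\sqrt{3d\Lambda}+3M+M\sqrt d\le w .$$
Since $\xi_{Q^*}=0$, the function $Q^*$ is always feasible. Moreover, every feasible $f$ satisfies $|e_f(x,a)|\le2w\eta$ at all known states $x$.

**Step 2: Number of probes.** Each completed probe multiplies $\det\Sigma$ by at least $1+\eta^2$. The number of completed probes is therefore at most
$$J=2d\Lambda/\eta^2=2(dn)^{2/3}.$$

**Step 3: Episodes.** Consider an episode that uses $f$ at times $t_0,\dots,t_1$. Let $U=\max_af(\cdot,a)-V^*$, and let $C_t$ be the Bernoulli$(\gamma)$ continuation coin at step $t$. Define
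$$W_t=C_t\Big(U(X_{t+1})-e_f\big(X_{t+1},\bar\pi(X_{t+1})\big)\Big).$$
We have $(f-Q^*)(z)=Df(z)+\gamma\int U\,dP(\cdot|z)$ and $Df=e_f-\gamma P^{\bar\pi}e_f$. Since $A_t$ maximizes $f(X_t,\cdot)$,
$$V^*(X_t)-Q^*(Z_t)=-U(X_t)+e_f(Z_t)+\mathbb E_tW_t,$$
where $\mathbb E_t$ conditions on the history up to $Z_t$. As $|W_t|\le2M$, Azuma's inequality lets us replace $\mathbb E_tW_t$ by $W_t$ in all episodes at a total cost of $3M\sqrt{n\Lambda}$, with probability at least $1-\delta/2$.

The terms in $U$ then telescope to $-U(X_{t_0})+C_{t_1}U(X_{t_1+1})$. The first term is nonpositive by optimism. The second vanishes unless a probe follows or $t_1=n$, and it is at most $2V_{\max}$. The terms in $e_f$ contribute at most $4w\eta$ per step, plus $M$ if $X_{t_1+1}$ is not known.

**Step 4: Total.** The steps of a probe cost at most $2V_{\max}\ell$. Together with the boundary terms of the preceding episode, this is at most $3M\Lambda$. Allowing for an unfinished probe and for the last episode, the total loss is at most
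$$4w\eta n+3M\Lambda(J+2)+3M\sqrt{n\Lambda}\le35M\Lambda(dn)^{2/3}.$$
Dividing by $n$ gives the claim. ■

## 7. Conclusions

A linear space that is closed under policy iteration has a set of Bellman residuals that is invariant under translation by the reward. This forces every greedy policy to share the range of its evaluation operator with an optimal one. As a result, conditions on the state distributions of all greedy policies can be replaced by a condition on the LSTD system of one of them. Without optimal ties, an exploring learner needs no such condition.

**Technical issues.** Three questions are not settled here.

1. *Exploration with ties.* Theorems 4 and 6 allow arbitrary ties, but Theorem 8 does not. We do not know whether closure alone permits exploration with polynomially many samples.
2. *Computation.* LSPI is efficient. The other three procedures solve nonconvex problems, and we claim only statistical guarantees for them.
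3. *Rates.* We have not optimized the powers of $H$ in Theorem 4, and we do not know whether the exponent $1/3$ in Theorem 8 can be raised to $1/2$.

**Extensions.** Theorems 6–8 assume exact closure. Lemma 3 is stable under approximation error, but the passage to tangent sets need not be. Theorem 4 avoids that passage by using a margin for the reference policy. It would be useful to know whether some such margin is necessary when $E_0>0$.

## Appendix A.

This appendix collects the auxiliary results. The propositions are known, and the lemmas adapt standard concentration arguments. We use the fact that the unit ball of $\mathcal F$ has a $(1/n)$-net of size at most $(3n)^d$.

### A.1 Error Propagation

**Proposition 9 (Bertsekas and Tsitsiklis, 1996)** *Let $q$ solve $N_Bq=r$. Let $\pi$ choose actions in $B$, let $\|u-Q^\pi\|\le e$, and let $\pi'$ choose actions in $B[u]$. Then*
$$\|q-Q^{\pi'}\|\le\gamma\|q-Q^\pi\|+2\gamma He .$$

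**Proof** Let $T_Bf=f-N_Bf+r$. Then
$$r+\gamma P^{\pi'}Q^\pi\ge T_BQ^\pi-2\gamma e\ge Q^\pi-2\gamma e,$$
so $Q^{\pi'}\ge Q^\pi-2\gamma He$. Substituting this into $Q^{\pi'}=r+\gamma P^{\pi'}Q^{\pi'}$ gives $Q^{\pi'}\ge T_BQ^\pi-2\gamma He$. The claim follows because $Q^{\pi'}\le q$ and $T_B$ is a $\gamma$-contraction with fixed point $q$. ■

### A.2 Concentration

**Lemma 10** *Fix a deterministic policy $\bar\pi$, and let $\varepsilon_n=5\sqrt{d\Lambda/n}$. For any rule of choosing the actions, with probability at least $1-\delta$, every $u\in\mathcal F$ satisfies*
$$[\widehat Du-Du]_n\le\varepsilon_n\|u\|,\qquad[\widehat A_{\bar\pi}u-(I-\gamma P^{\bar\pi})u]_n\le\varepsilon_n\|u\|,$$
$$\frac1n\sum_t\Big(\mathbb E\big[u(Z_t)^2\,\big|\,Z_1,\dots,Z_{t-1},X_t\big]-u(Z_t)^2\Big)\le\varepsilon_n\|u\|^2 .$$

**Proof** By homogeneity we may take $\|u\|=1$. For a fixed $u$ and a fixed test function in the unit ball, each expression is an average of martingale differences whose conditional ranges have length at most 2. By the Azuma–Hoeffding inequality, it exceeds $x$ with probability at most $\exp(-nx^2/2)$. A union bound over at most $3(3n)^{2d}$ choices from the nets allows $x=2\sqrt{d\Lambda/n}$. Discretization adds at most $4/n\le3\sqrt{d\Lambda/n}$. ■

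**Lemma 11** *Under Assumption 4, there is a universal constant $c$ in the definition of $\varepsilon'_n$ such that the following holds with probability at least $1-\delta$. For all $\pi\in\mathcal G$ and all $f,u$ in the unit ball of $\mathcal F$, the averages over $t\le n$ of $f(Z_t)(\widehat A_\pi u)_t$ and of $f(Z_t)r(Z_t)/R_{\max}$ are within $\varepsilon'_n$ of their expectations.*

**Proof** Split the indices into $k$ residue classes of size $m=n/k$. The joint law of the transitions in one class is within $m\beta_k$, in total variation, of the product of its marginals (Yu, 1994). Treating every class as independent therefore costs at most $n\beta_k\le\delta/2$ in probability.

On $m$ given states, a policy in $\mathcal G$ coincides with the first-maximizer rule of a single element of $\mathcal F$. Its actions are determined by the signs of $p=m|\mathcal A|(|\mathcal A|-1)/2$ linear forms on $\mathbb R^d$. There are at most $(2p+1)^d\le(m|\mathcal A|^2)^d$ sign patterns.

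Now restrict $f$ and $u$ to $(1/m)$-nets, at a cost of $4/m$. The functions of the first kind are bounded by 2 and take at most $(3m)^{2d}(m|\mathcal A|^2)^d$ distinct value vectors on the sample. Those of the second kind take at most $(3m)^d$. Symmetrization, the maximal inequality for finite classes, and the bounded differences inequality bound the uniform deviation by a constant times
$$\sqrt{\big(d\log(2m|\mathcal A|)+\log(2k/\delta)\big)/m},$$
with probability at least $1-\delta/(2k)$. A union bound and averaging over the classes finish the proof. ■

**Proposition 12 (Abbasi-Yadkori et al., 2011)** *Let $(\phi_i)$ be predictable vectors, and let $(\epsilon_i)$ be martingale differences whose conditional ranges have length at most $2M$. Let $\Sigma_j=I+\sum_{i\le j}\phi_i\phi_i^\top$. With probability at least $1-\delta$, for all $j$,*
$$\Big\|\sum_{i\le j}\phi_i\epsilon_i\Big\|_{\Sigma_j^{-1}}^2\le M^2\big(\log\det\Sigma_j+2\log(1/\delta)\big).$$
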